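\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{PSAHARA Portfolios in Incomplete Markets:\\
A Direct Proof of the Unified Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex compensation and non-monotone risk aversion give a fund manager an
objective that is non-concave and finite on the whole real line. Liu and Shen
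(2024) model such objectives by PSAHARA utilities and find the optimal wealth
and a four-term optimal portfolio in an incomplete Black--Scholes market. We
give a short proof of their result. One It\^o computation, for a single power
binary option, yields the replication, the wealth formula and the portfolio
formula together. A supporting line and Fatou's lemma then give optimality and
uniqueness, in a class of portfolios larger than the original one. The proof
changes no measure, completes no market and evaluates no conditional
expectation. We also determine exactly when the optimal portfolio belongs to
the original admissible class.
\end{abstract}

\section{Introduction}

A hedge fund manager is usually paid a fixed share of the fund plus a call
option on it. The option makes the manager's objective non-concave in the fund
value; see Carpenter (2000) and Bichuch and Sturm (2014). If the manager has
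the symmetric asymptotic hyperbolic absolute risk aversion (SAHARA) utility of
Chen, Pelsser and Vellekoop (2011), the objective is also finite at every
negative wealth level. Liu and Shen (2024) introduce the piecewise SAHARA
(PSAHARA) family to cover both features. Their main result, Theorems 1--2 of
their paper, gives the optimal wealth and portfolio in closed form when there
may be more Brownian motions than stocks.

Their proof works backward from maturity. It solves a concavified problem,
transfers the solution to the original utility, integrates the terminal wealth
against a lognormal law, and differentiates the result. Incompleteness is
treated with the fictitious completion of Karatzas, Lehoczky, Shreve and Xu
(1991). We work forward from an explicit traded portfolio. The paper makes
three contributions.

First, we merge replication, integration and differentiation into one step
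(Proposition \ref{prop:block}). Each term of the optimal payoff is a power of
the pricing kernel, cut off to an interval. It\^o's formula and the identity
$\Phi''(g)=-g\Phi'(g)$ exhibit a wealth process with this payoff, together
with its portfolio. The formulas of Liu and Shen are finite sums of copies of
this pair.

Second, we shorten the verification (Propositions
\ref{prop:budget}--\ref{prop:line}). The candidate is traded by construction,
so one pricing kernel suffices and incompleteness needs no separate argument.
One use of Fatou's lemma covers both admissibility conditions of Liu and Shen,
and one supporting line replaces the concavified problem.

Third, we decide when the optimal portfolio is itself admissible in the sense
of Liu and Shen (Theorem \ref{thm:adm}), a point that their proof does not
check. It is admissible if the volatility is uniformly non-degenerate and their
exponent $2+\eps$ is below $3$, but not in general. We therefore prove
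optimality in a larger class that always contains it. This gives their
statement in every case in which the portfolio is admissible in their sense.

We now compare with earlier work. Verification by a pointwise Lagrangian
inequality is the classical method of Karatzas, Lehoczky and Shreve (1987) and
Cox and Huang (1989). For its non-concave form on a half-line, see Reichlin
(2013) and Lemma 3.2 of Liu, Schied and Shen (2026). That a single fund
suffices under deterministic coefficients is the mutual fund theorem; see
Khanna and Kulldorff (1999). Splitting a payoff into binary options goes back
to Rubinstein and Reiner (1991), and the price of a power binary option is
known; see O and Choe (2019). We claim none of these ingredients. The
simplification lies in checking the known price directly as a wealth process,
after which no general replication result is needed.

The closest earlier argument is that of Dokuchaev and Haussmann (2001), who
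also build the portfolio forward and maximize a non-concave Lagrangian
pointwise. They take a square, uniformly non-degenerate volatility matrix, put
the budget identity into the definition of admissibility, and assume that the
pointwise maximizer and the multiplier exist. A proof along their lines must
still establish these last three facts. In place of Proposition
\ref{prop:block}, it then needs their Lemma 4.1 on the Cauchy problem for the
heat equation, an evaluation of the heat-kernel integral, and a
differentiation. Table \ref{tab:compare} sets out the comparison. Among related
papers, Liang, Liu, Ma and Vinoth (2024) use the backward route for piecewise
HARA utilities, Liu, Schied and Shen (2026) differentiate by means of Schwartz
distributions, and Liu, Liu and Shen (2026) again appeal to Karatzas et al.\
(1991) for incompleteness.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{4.3cm}|p{4.1cm}|l|}
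\hline
Task & Liu and Shen & Dokuchaev and Haussmann & This paper\\
\hline
Budget & H\"older and Burkholder--Davis--Gundy estimates & assumed
 & Doob, Fatou\\
Non-concavity & concavified problem, structure of $\{U\ne U^{**}\}$
 & maximizer assumed & a supporting line\\
Untraded noise & fictitious completion, Girsanov & square volatility only
 & no separate step\\
\hline
Replication & conditional expectation, It\^o
 & Girsanov, Cauchy problem, It\^o, truncation & one It\^o computation\\
Wealth formula & lognormal integrals & left as an integral
 & the same computation\\
Portfolio formula & termwise differentiation & left as a derivative
 & the same computation\\
\hline
\end{tabular}
\caption{The steps of the three arguments.}\label{tab:compare}
\end{table}

Section \ref{sec:example} recalls the hedge fund example and Section
\ref{sec:model} fixes the model. Section \ref{sec:statements} states the main
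theorems. Their entire proof consists of Section \ref{sec:technical} and
Appendix \ref{app:main}. Section \ref{sec:analysis} studies admissibility,
with proofs in Appendices \ref{app:two}--\ref{app:adm}, and Section
\ref{sec:application} returns to the example.

\section{Motivating Example}\label{sec:example}

A SAHARA utility $\hat U$ with parameters $\alpha\ge0$, $\beta>0$ and $d\in\R$
is determined, up to a positive affine map, by
\begin{equation}\label{eq:sahara}
\hat U'(x;\alpha,\beta,d)=\Big(x-d+\sqrt{\beta^2+(x-d)^2}\Big)^{-\alpha},
\qquad x\in\R .
\end{equation}
It is linear if $\alpha=0$. Let $\alpha>0$, and let the manager receive
$vx+w(x-B)^+$ when the fund is worth $x$, where $v,w>0$. The objective is then
\begin{equation}\label{eq:example}
U(x)=\hat U\big(vx+w(x-B)^+\big).
\end{equation}
Its graph consists of two SAHARA arcs that meet in a convex corner at $B$. On
each arc the inverse of $U'$ is a constant plus two powers, because
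\begin{equation}\label{eq:invert}
s=x-d+\sqrt{\beta^2+(x-d)^2}
\quad\Longleftrightarrow\quad
x=d+\tfrac12\big(s-\beta^2s^{-1}\big),\ \ s>0 .
\end{equation}
For this reason, truncated powers are the only payoffs that we need to
replicate.

\section{Model Setting}\label{sec:model}

\subsection{Market Model}

Let $W$ be a $q$-dimensional Brownian motion on $[0,T]$ with its augmented
filtration. A bond earns the rate $r_t$, and $m\le q$ stocks have drift
$\mu_t\in\R^m$ and volatility $\sigma_t\in\R^{m\times q}$. These coefficients
are deterministic and measurable, $\sigma_t\sigma_t^\top$ is invertible, and
$\mu_{i,t}>r_t$ for all $i$ and $t$. Put
\[
\eta_t:=(\sigma_t\sigma_t^\top)^{-1}(\mu_t-r_t\one_m),\qquad
\theta_t:=\sigma_t^\top\eta_t,\qquad
D_t:=e^{-\int_t^Tr_s\,\dd s},\qquad
\tau_t:=\int_t^T\|\theta_s\|^2\,\dd s .
\]
Since $\sigma_t\theta_t=\mu_t-r_t\one_m\ne0$, we have $\tau_t>0$ for $t<T$.

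\begin{assumption}\label{ass:market}
The functions $r$, $\mu$, $\sigma$ and $\theta$ are bounded.
\end{assumption}

This follows from the standing assumption of Liu and Shen. They bound $r$ only
from above, but $r\one_m=\mu-\sigma\theta$. We use a single pricing kernel,
\[
\xi_t:=\exp\Big\{-\int_0^t\big(r_s+\tfrac12\|\theta_s\|^2\big)\dd s
-\int_0^t\theta_s^\top\dd W_s\Big\}.
\]
Each power of $\xi$ is a bounded deterministic multiple of a lognormal
martingale. Doob's inequality therefore gives
\begin{equation}\label{eq:moments}
\sup_{t\le T}\xi_t^{\,p}\in L^2\qquad\text{for every }p\in\R .
\end{equation}

A \emph{portfolio} is a progressively measurable $\R^m$-valued process $\pi$
with $\int_0^T\|\sigma_t^\top\pi_t\|^2\dd t<\infty$ a.s. Its \emph{wealth
process} solves
\begin{equation}\label{eq:wealth}
\dd X_t=r_tX_t\,\dd t+\pi_t^\top\sigma_t(\theta_t\,\dd t+\dd W_t).
\end{equation}
Fix the initial wealth $x_0\in\R$. For given $\eps>0$ and $C\in\R$, the
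admissible class of Liu and Shen is
\[
\V:=\Big\{\pi:\ \E\int_0^T\|\pi_t\|^{2+\eps}\dd t<\infty
\ \text{ or }\ \inf_{t\le T}X_t\ge C\text{ a.s.}\Big\}.
\]
We use the class $\A:=\{\pi:\sup_{t\le T}X_t^-\in L^2\}$, which contains $\V$
by Proposition \ref{prop:budget} below. The problem is
\begin{equation}\label{eq:problem}
\max_{\pi\in\A}\E[U(X_T)],\qquad X_0=x_0 .
\end{equation}

\subsection{PSAHARA Utility}

\begin{definition}[Liu and Shen (2024)]\label{def:psahara}
A continuous function $F:\R\to\R$ is a \emph{PSAHARA utility} if there are
points $-\infty=a_0<a_1<\dots<a_{n+1}=\infty$ and parameters $\alpha_k\ge0$,
$\beta_k>0$, $\gamma_k>0$, $d_k\in\R$ such that
$F'(x)=\gamma_k\hat U'(x;\alpha_k,\beta_k,d_k)$ on $(a_k,a_{k+1})$ for
$0\le k\le n$. We write $\gamma_k^\pm:=F'(a_k\pm)$.
\end{definition}

Let $U^{**}$ denote the concave envelope of $U$, that is, its least concave
majorant.

\begin{assumption}\label{ass:utility}
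The function $U:\R\to\R$ is upper semicontinuous, and $U^{**}$ is a PSAHARA
utility with $\gamma_0^+=\infty$ and $\gamma_{n+1}^-=0$.
\end{assumption}

Liu and Shen define the envelope for continuous $U$. They use the same two end
slopes; see the line after their Definition 2 and their Appendix A.5. These
slopes say that $\alpha_0,\alpha_n>0$, which cannot be dropped (Remark
\ref{rem:ends}).

From now on, all parameters are those of $U^{**}$. Put
\[
K_k:=(\gamma_k^+,\gamma_k^-)\quad(1\le k\le n),\qquad
J_k:=(\gamma_{k+1}^-,\gamma_k^+)\quad(0\le k\le n),\qquad
\Gamma:=\{\gamma_k^\pm:1\le k\le n\}.
\]
By concavity, these intervals are disjoint and their union is
$(0,\infty)\setminus\Gamma$. The interval $J_k$ is nonempty exactly when $k$
belongs to $\Cc:=\{k:\alpha_k>0\}$, and we then set $p_k:=1/\alpha_k$. For
$z\in(0,\infty)\setminus\Gamma$, define
\begin{equation}\label{eq:I}
I(z):=\sum_{k=1}^na_k\one_{K_k}(z)
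+\sum_{k\in\Cc}\Big(d_k+\tfrac12(\gamma_k/z)^{p_k}
-\tfrac12\beta_k^2(\gamma_k/z)^{-p_k}\Big)\one_{J_k}(z).
\end{equation}

\section{A Direct Proof of the Unified Formula}

\subsection{Optimal Wealth and Optimal Portfolio}\label{sec:statements}

Fix $y>0$. For $p\in\R$, $c\in[0,\infty]$ and $t<T$, let
\[
Z_t:=-\log(y\xi_t)+\int_t^T\big(r_s-\tfrac12\|\theta_s\|^2\big)\dd s,\qquad
M_t^p:=D_te^{pZ_t+p^2\tau_t/2},\qquad
g_t^p(c):=-\frac{\log c+Z_t+p\tau_t}{\sqrt{\tau_t}} .
\]
The first two definitions also apply at $t=T$. Substituting for $Z_t$ gives
\begin{equation}\label{eq:M}
M_t^p=(y\xi_t)^{-p}
\exp\Big\{(p-1)\int_t^T\big(r_s+\tfrac p2\|\theta_s\|^2\big)\dd s\Big\}.
\end{equation}
Let $\Phi$ be the standard normal distribution function, with $\Phi$ and
$\Phi'$ extended to $\pm\infty$ by continuity. For $J=(l,u)$ with
$0\le l\le u\le\infty$, put
\[
P_t^p(J):=\Phi(g_t^p(l))-\Phi(g_t^p(u)),\qquad
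Q_t^p(J):=\Phi'(g_t^p(l))-\Phi'(g_t^p(u)).
\]

\begin{theorem}\label{thm:wealth}
Under Assumptions \ref{ass:market}--\ref{ass:utility}, there is a unique
$y^*>0$ with $\E[\xi_TI(y^*\xi_T)]=x_0$. Problem \eqref{eq:problem} has a
finite value and a unique optimal wealth process $X^*$. With $y=y^*$:

\noindent(1) the terminal wealth is $X_T^*=I(y^*\xi_T)$ a.s.;

\noindent(2) for $t<T$,
\begin{equation}\label{eq:X}
X_t^*=\sum_{k=1}^nX_{t,k}^D
+\sum_{k\in\Cc}\big(X_{t,k}^B+X_{t,k}^R+X_{t,k}^{\bar R}\big),
\end{equation}
where
\begin{align*}
X_{t,k}^D&:=a_kD_tP_t^0(K_k), &
X_{t,k}^R&:=\tfrac12\gamma_k^{p_k}M_t^{p_k}P_t^{p_k}(J_k),\\
X_{t,k}^B&:=d_kD_tP_t^0(J_k), &
X_{t,k}^{\bar R}&:=-\tfrac12\beta_k^2\gamma_k^{-p_k}M_t^{-p_k}P_t^{-p_k}(J_k).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:portfolio}
Under the same assumptions, the optimal portfolio is unique up to
$\dd t\otimes\dd\mathbb P$-null sets. For $t<T$ and $y=y^*$, it is
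\begin{equation}\label{eq:pi}
\pi_t^*=\pi_t^{(1)}+\pi_t^{(2)}+\pi_t^{(3)}+\pi_t^{(4)},
\end{equation}
where
\begin{align*}
\pi_t^{(1)}&:=\eta_t\sum_{k\in\Cc}\frac1{\alpha_k}
\sqrt{\big(X_{t,k}^R+X_{t,k}^{\bar R}\big)^2+b_{t,k}},\qquad
b_{t,k}:=\beta_k^2D_t^2e^{p_k^2\tau_t}P_t^{p_k}(J_k)P_t^{-p_k}(J_k),\\
\pi_t^{(2)}&:=-\frac{\eta_t}{\sqrt{\tau_t}}\sum_{k\in\Cc}
\Big(X_{t,k}^R\frac{Q_t^{p_k}(J_k)}{P_t^{p_k}(J_k)}
+X_{t,k}^{\bar R}\frac{Q_t^{-p_k}(J_k)}{P_t^{-p_k}(J_k)}\Big),\\
\pi_t^{(3)}&:=-\frac{\eta_tD_t}{\sqrt{\tau_t}}\sum_{k=1}^na_kQ_t^0(K_k),\qquad
\pi_t^{(4)}:=-\frac{\eta_tD_t}{\sqrt{\tau_t}}\sum_{k\in\Cc}d_kQ_t^0(J_k).
\end{align*}
In particular, every portfolio in $\V$ other than $\pi^*$ has strictly smaller
expected utility than $\pi^*$.
\end{theorem}

\begin{remark}
The numbers $g_t^0(c)$, $g_t^{p_k}(c)$ and $g_t^{-p_k}(c)$ are the functions
$g_0$, $g_{1,k}$ and $g_{2,k}$ of Liu and Shen evaluated at $c/(y\xi_t)$. In
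view of \eqref{eq:M}, the formulas above agree term by term with their Eqs.\
(27)--(35). Since $U^{**}$ also satisfies Assumption \ref{ass:utility}, the
same $\pi^*$ solves the concavified problem.
\end{remark}

\subsection{Technical Discussions}\label{sec:technical}

The proof rests on three propositions. The first is the budget inequality.

\begin{proposition}\label{prop:budget}
If a wealth process $X$ satisfies $\sup_tX_t^-\in L^2$, then $\xi X$ is a
supermartingale. Moreover, $\V\subset\A$.
\end{proposition}

\begin{proof}
By It\^o's formula,
$\dd(\xi_tX_t)=\xi_t(\sigma_t^\top\pi_t-X_t\theta_t)^\top\dd W_t$. This local
martingale is bounded below by $-\sup_t\xi_t\cdot\sup_tX_t^-$, which is
integrable by \eqref{eq:moments}. Fatou's lemma makes it a supermartingale.

Next, $\dd(X_t/D_t)=D_t^{-1}\pi_t^\top\sigma_t(\theta_t\dd t+\dd W_t)$. If
$\E\int_0^T\|\pi_t\|^2\dd t<\infty$, the Cauchy--Schwarz and Doob inequalities
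give $\sup_t|X_t|\in L^2$. If $X\ge C$, then $X^-$ is bounded. Hence
$\V\subset\A$.
\end{proof}

The second gives a supporting line of $U$ itself.

\begin{proposition}\label{prop:line}
For $z\in(0,\infty)\setminus\Gamma$ and $x\ne I(z)$, we have
$U(x)<U(I(z))+z\,(x-I(z))$.
\end{proposition}

\begin{proof}
Let $h(x):=U^{**}(x)-zx$. The slopes of this concave function are positive to
the left of $I(z)$ and negative to the right. For $z\in K_k$ this is the
definition of $K_k$, and for $z\in J_k$ it follows from
\eqref{eq:sahara} and \eqref{eq:invert} with $s=(\gamma_k/z)^{p_k}$. Thus
$I(z)$ is the only maximizer of $h$, and $h(x)\to-\infty$ as $|x|\to\infty$.

The upper semicontinuous function $U(x)-zx\le h(x)$ therefore attains its
supremum $S$. Let $\hat x$ be any maximizer. The line $S+zx$ lies above $U$,
hence above $U^{**}$. So $h\le S=U(\hat x)-z\hat x\le h(\hat x)$, which forces
$\hat x=I(z)$.
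\end{proof}

The third is the It\^o computation from which all the formulas follow.

\begin{proposition}\label{prop:block}
Let $y>0$, $p\in\R$ and $J=(l,u)$ with $0\le l\le u\le\infty$. Put
$Y_t:=M_t^pP_t^p(J)$ for $t<T$ and $Y_T:=(y\xi_T)^{-p}\one_J(y\xi_T)$. Then
$\sup_t|Y_t|\in L^2$, and $Y$ is a wealth process with portfolio
\begin{equation}\label{eq:hedge}
\eta_tM_t^p\Big(pP_t^p(J)-\frac{Q_t^p(J)}{\sqrt{\tau_t}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The bound follows from $0\le Y\le M^p$, \eqref{eq:M} and \eqref{eq:moments}.
By subtraction, it suffices to treat $J=(c,\infty)$. The definitions give
\[
\dd Z_t=\theta_t^\top(\theta_t\,\dd t+\dd W_t)
=\eta_t^\top\sigma_t(\theta_t\,\dd t+\dd W_t),\qquad
\dd\langle Z\rangle_t=-\dd\tau_t .
\]
By \eqref{eq:wealth}, whenever $\dd F_t=\phi_t\,\dd Z_t$, the process $D_tF_t$
is a wealth process with portfolio $D_t\phi_t\eta_t$. The process $N:=M^p/D$
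satisfies $\dd N=pN\,\dd Z$. This settles $c=0$, and $c=\infty$ is trivial.

Let $0<c<\infty$ and $g:=g^p(c)$. On $[0,T)$,
\[
\dd g=-\frac{\dd Z+p\,\dd\tau}{\sqrt\tau}-\frac{g}{2\tau}\,\dd\tau,
\qquad\text{so}\qquad
\dd\Phi(g)=-\frac{\Phi'(g)}{\sqrt\tau}\,(\dd Z+p\,\dd\tau),
\]
because $\dd\langle g\rangle=-\dd\tau/\tau$ and $\Phi''(g)=-g\Phi'(g)$. In the
product rule for $N\Phi(g)$, the covariation $pN\Phi'(g)\,\dd\tau/\sqrt\tau$
cancels the remaining $\dd\tau$ term. Hence
\begin{equation}\label{eq:ito}
\dd\big(N\Phi(g)\big)=N\Big(p\,\Phi(g)-\frac{\Phi'(g)}{\sqrt\tau}\Big)\dd Z .
\end{equation}
As $t\uparrow T$, we have $\sqrt{\tau_t}\,g_t\to\log(y\xi_T/c)$, which is
a.s.\ nonzero because $\xi_T$ is lognormal. Therefore
$\Phi(g_t)\to\one_{\{y\xi_T>c\}}$ and $\Phi'(g_t)/\sqrt{\tau_t}\to0$. The
integrand in \eqref{eq:ito} thus has bounded paths, and \eqref{eq:ito} extends
to $[0,T]$ with terminal value $Y_T$.
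\end{proof}

Appendix \ref{app:main} adds up these wealth processes, chooses $y$ and takes
one expectation. This proves Theorems \ref{thm:wealth}--\ref{thm:portfolio}.

\section{Analysis of the Optimal Portfolio}\label{sec:analysis}

This section determines when $\pi^*\in\V$. It is not used in the proof of
Theorems \ref{thm:wealth}--\ref{thm:portfolio}. We first observe that the last
three terms of \eqref{eq:pi} cancel, except on the linear pieces of $U^{**}$.

\begin{proposition}\label{prop:two}
For $t<T$,
\[
\pi_t^{(2)}+\pi_t^{(3)}+\pi_t^{(4)}
=\frac{\eta_tD_t}{\sqrt{\tau_t}}
\sum_{k:\,\alpha_k=0}(a_{k+1}-a_k)\,\Phi'\big(g_t^0(\gamma_k^+)\big).
\]
\end{proposition}

The right side is the analogue of the risk-seeking term of Liang et al.\
(2024). A similar sum over jumps appears in Section 5.2 of Liu, Schied and Shen
(2026). It is the hedge of a sum of digital options, and such hedges are known
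to be singular near maturity; see Gobet and Temam (2001). This singularity
limits the exponent in $\V$.

\begin{theorem}\label{thm:adm}
Let $\ell=1$ if some $\alpha_k$ is zero, and $\ell=0$ otherwise. Then
$\pi^*\in\V$ if and only if
\begin{equation}\label{eq:criterion}
\int_0^T\|\eta_t\|^{2+\eps}\,\tau_t^{-\ell(1+\eps)/2}\,\dd t<\infty .
\end{equation}
In that case $\pi^*$ is the unique maximizer of $\E[U(X_T)]$ over $\V$.
Condition \eqref{eq:criterion} holds if the eigenvalues of
$\sigma_t\sigma_t^\top$ are bounded away from zero and either $\eps<1$ or
$\ell=0$.
\end{theorem}

Condition \eqref{eq:criterion} is not automatic. With constant coefficients and
$\ell=1$, it fails for $\eps\ge1$. With $m=q=1$, $r=0$ and $\mu_t=\sigma_t=t$
for $t>0$, we have $\eta_t=1/t$, and it fails for every $\eps$. In such cases
\eqref{eq:pi} cannot be a maximizer within $\V$, but it remains the unique
maximizer within $\A$.

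\begin{remark}\label{rem:ends}
The condition $\alpha_0,\alpha_n>0$ is needed even for concave $U$ and constant
coefficients. Take $y=1$ and $H_p:=\xi_T^{-p}/M_0^p$, so that
$\E H_p=e^{p\tau_0}/D_0$. By Proposition \ref{prop:block}, for any $x\in\R$
the payoff $X_T=x+(x_0-D_0x)H_p$ is attained from $x_0$ by a portfolio in
$\V$. If $\alpha_n=0$ and $D_0x<x_0$, then
$\E U(X_T)\ge U(x)+\gamma_n(x_0-D_0x)\E H_p\to\infty$ as $p\to\infty$. If
$\alpha_0=0$ and $D_0x>x_0$, then
$\E U(X_T)\ge U(x)+\gamma_0(x_0-D_0x)\E H_p\to U(x)$ as $p\to-\infty$. In both
cases the value is $\sup U$, which is either infinite or not attained.
\end{remark}

\section{Application: The Motivating Example Revisited}\label{sec:application}

The concave envelope of \eqref{eq:example} joins the two arcs by a common
tangent; see Section 6.1 of Liu and Shen (2024). Let $c$ be its slope and
$a_1<a_2$ its points of contact. Then $n=2$, $\alpha_0=\alpha_2=\alpha$,
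$\alpha_1=0$, and
\[
(\beta_0,d_0,\gamma_0)=\Big(\frac\beta v,\frac dv,v^{1-\alpha}\Big),\qquad
(\beta_2,d_2,\gamma_2)=\Big(\frac\beta{v+w},\frac{d+wB}{v+w},
(v+w)^{1-\alpha}\Big).
\]
Theorem \ref{thm:portfolio}, Proposition \ref{prop:two} and Eq.\
\eqref{eq:root} below give
\[
\pi_t^*=\eta_t\Big[\frac1\alpha\sum_{k\in\{0,2\}}
\big(X_{t,k}^R-X_{t,k}^{\bar R}\big)
+(a_2-a_1)\frac{D_t}{\sqrt{\tau_t}}\,\Phi'\big(g_t^0(c)\big)\Big].
\]
Both terms in the bracket are positive, so the manager is always long the fund
$\eta_t$. The second term hedges a digital option that pays $a_2-a_1$ when
$y^*\xi_T<c$. With constant coefficients, this portfolio lies in $\V$ exactly
when $\eps<1$.

\appendix
\section{Proofs}

\subsection{Proof of Theorems \ref{thm:wealth} and \ref{thm:portfolio}}
\label{app:main}

\emph{(i) The formulas.} Fix any $y>0$. By \eqref{eq:I}, $I(z)$ is a finite sum
of terms $\lambda z^{-p}\one_J(z)$, where $(\lambda,p,J)$ is of one of the four
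types
\[
(a_k,0,K_k),\qquad(d_k,0,J_k),\qquad
\big(\tfrac12\gamma_k^{p_k},\,p_k,\,J_k\big),\qquad
\big(-\tfrac12\beta_k^2\gamma_k^{-p_k},\,-p_k,\,J_k\big).
\]
Take the same linear combination in Proposition \ref{prop:block}. Since
\eqref{eq:wealth} is linear and $M^0=D$, the right side of \eqref{eq:X} is a
wealth process $X^y$ with $X_T^y=I(y\xi_T)$ and $\sup_t|X_t^y|\in L^2$.

Its portfolio is the corresponding combination of \eqref{eq:hedge}. The
$Q$-terms of the first type give $\pi^{(3)}$, those of the second give
$\pi^{(4)}$, and those of the last two give $\pi^{(2)}$. The $P$-terms give
\begin{equation}\label{eq:root}
\eta_t\sum_{k\in\Cc}p_k\big(X_{t,k}^R-X_{t,k}^{\bar R}\big)=\pi_t^{(1)} .
\end{equation}
This equality holds because $X_{t,k}^R\ge0\ge X_{t,k}^{\bar R}$, and because
$M_t^pM_t^{-p}=D_t^2e^{p^2\tau_t}$ gives $b_{t,k}=-4X_{t,k}^RX_{t,k}^{\bar R}$.

\medskip\noindent
\emph{(ii) The multiplier.} Proposition \ref{prop:budget}, applied to $\pm X^y$,
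shows that $\xi X^y$ is a martingale. Hence $X_0^y=\E[\xi_TI(y\xi_T)]$. The
left side is continuous in $y$ by its explicit formula. The function $I$ inverts
the slope of the concave function $U^{**}$, so it is nonincreasing. By
\eqref{eq:I}, it is strictly decreasing on $J_n$, with $I(0+)=\infty$ and
$I(\infty)=-\infty$. As $\xi_T$ is lognormal, the right side is strictly
decreasing in $y$, and by monotone convergence it runs from $\infty$ to
$-\infty$. So exactly one $y^*$ gives $X_0^{y^*}=x_0$. Put $X^*:=X^{y^*}$. By
(i), its portfolio $\pi^*$ lies in $\A$.

\medskip\noindent
\emph{(iii) Optimality and uniqueness.} Fix $z_0\in(0,\infty)\setminus\Gamma$
and put $\bar x:=I(z_0)$. Proposition \ref{prop:line}, at $z=y^*\xi_T$ and at
$z=z_0$, gives
\[
y^*\xi_T(X_T^*-\bar x)\le U(X_T^*)-U(\bar x)\le z_0(X_T^*-\bar x)
\qquad\text{a.s.}
\]
Thus $U(X_T^*)$ is integrable. Now let $\pi\in\A$ have wealth $X$ with
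$X_0=x_0$. By Proposition \ref{prop:line} again,
\[
U(X_T)\le U(X_T^*)+y^*\xi_T(X_T-X_T^*)\qquad\text{a.s.},
\]
with strict inequality where $X_T\ne X_T^*$. By Proposition \ref{prop:budget}
and (ii), $\xi(X-X^*)$ is a supermartingale starting at $0$. Hence $\E U(X_T)$
is well defined in $[-\infty,\infty)$ and is at most $\E U(X_T^*)$.

Equality forces $X_T=X_T^*$ a.s. The supermartingale then starts and ends at
$0$, so it vanishes and $X=X^*$. By \eqref{eq:wealth},
$\sigma^\top(\pi-\pi^*)=0$ a.e. Since $\sigma_t^\top$ is injective,
$\pi=\pi^*$ a.e. The last assertion of Theorem \ref{thm:portfolio} follows from
$\V\subset\A$. \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

For $0<c<\infty$, expanding the square of $g_t^p(c)=g_t^0(c)-p\sqrt{\tau_t}$
gives
\[
M_t^p\,\Phi'(g_t^p(c))=D_t\,c^{-p}\,\Phi'(g_t^0(c)).
\]
Use this to group the $Q$-terms of Appendix \ref{app:main}(i) by the endpoints
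of the intervals. Empty intervals and the endpoints $0$ and $\infty$ contribute
nothing, so
\[
\pi_t^{(2)}+\pi_t^{(3)}+\pi_t^{(4)}
=\frac{\eta_tD_t}{\sqrt{\tau_t}}\sum_{c\in\Gamma}
\big(I(c-)-I(c+)\big)\Phi'(g_t^0(c)).
\]
Since $I$ inverts the slope of $U^{**}$, the jump $I(c-)-I(c+)$ is the total
length of the linear pieces of slope $c$. \qed

\subsection{Proof of Theorem \ref{thm:adm}}\label{app:adm}

The variable $X_T^*$ is unbounded below. So $\pi^*\in\V$ if and only if
$\E\int_0^T\|\pi_t^*\|^\rho\dd t<\infty$, where $\rho:=2+\eps$. Write
$f_t\asymp h_t$ if each side is at most a constant times the other, uniformly
in $t<T$. By \eqref{eq:root} and Proposition \ref{prop:two},
$\pi_t^*=\eta_t(A_t+L_t)$ with
\[
A_t:=\sum_{k\in\Cc}p_k\big(X_{t,k}^R-X_{t,k}^{\bar R}\big)>0,\qquad
L_t:=\frac{D_t}{\sqrt{\tau_t}}\sum_{k:\,\alpha_k=0}
(a_{k+1}-a_k)\Phi'(g_t^0(\gamma_k^+))\ge0 .
\]
By Proposition \ref{prop:block}, $A$ extends continuously to $[0,T]$, and
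$A_T>0$ on $\{y^*\xi_T\in J_n\}$. By \eqref{eq:moments}, $\sup_tA_t$ has all
moments. So $\E A_t^\rho$ is continuous and positive on $[0,T]$, whence
$\E A_t^\rho\asymp1$.

For $0<c<\infty$, the variable $\log c+Z_t$ is Gaussian with a bounded mean
$\nu_t$ and variance $\tau_0-\tau_t$. Put
$\kappa_t:=\tau_t+\rho(\tau_0-\tau_t)\in[\tau_0,\rho\tau_0]$. A Gaussian
integral gives
\[
\E\big[\Phi'(g_t^0(c))^\rho\big]
=(2\pi)^{-\rho/2}\sqrt{\tau_t/\kappa_t}\;e^{-\rho\nu_t^2/(2\kappa_t)}
\asymp\sqrt{\tau_t}.
\]
All terms of $A_t+L_t$ are nonnegative and $\tau_t\le\tau_0$. Therefore
\[
\E\|\pi_t^*\|^\rho\asymp\|\eta_t\|^\rho\big(1+\ell\,\tau_t^{(1-\rho)/2}\big)
\asymp\|\eta_t\|^\rho\,\tau_t^{-\ell(1+\eps)/2},
\]
which proves the criterion. Optimality and uniqueness over $\V$ then follow
from Theorem \ref{thm:portfolio}.

Finally, suppose that the eigenvalues of $\sigma_t\sigma_t^\top$ are at least
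$\delta>0$. Then $\delta\|\eta_t\|^2\le\|\theta_t\|^2$, so $\|\eta_t\|^\rho$ is
at most a constant times $\|\theta_t\|^2$. The integral in
\eqref{eq:criterion} is then at most a constant times
$\int_0^{\tau_0}s^{-\ell(1+\eps)/2}\dd s$, which is finite if $\eps<1$ or
$\ell=0$. \qed

\end{document}
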